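# What a Tie Costs in Heterogeneous Multiplayer Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multiplayer bandits with player-dependent means, where forced collisions are the only way to exchange information. When several assignments of players to arms are optimal, the players can never be sure of the tie and have to keep checking it. We ask which ties are expensive to check, and classify them all. Under the optimal $O(\ln(T)/\Delta)$ regret guarantee, a tie costs $O(1)$, $\Theta(\sqrt{\ln T})$ or $(\kappa+o(1))\ln T/\ln\ln T$ collisions, where $\kappa$ is an explicit integer determined by the set of optimal assignments. Under a near-minimax regret guarantee, it costs $(\kappa+o(1))\log_2\log_2T$ collisions, with the same $\kappa$. Our algorithm attains these rates without knowing the tie, and the exact constant in the lower bound comes from the multidimensional Szemerédi theorem. As a consequence, when all assignments are optimal, the best achievable regret is $O(1)$ if there is a spare arm and $\Theta(\sqrt{\ln T})$ if there is none.

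## 1 Introduction

In a multiplayer bandit, several agents repeatedly choose from a common set of arms with unknown reward distributions. Agents who choose the same arm collide and earn nothing. The model comes from cognitive radio, where the agents are devices and the arms are channels. In the heterogeneous variant (Bistritz and Leshem, 2018), the quality of a channel depends on the device. The players must then find a maximum weight matching although each of them observes only her own row of weights.

Boursier, Kaufmann, Mehrabian and Perchet (2020) solve this problem with M-ETC-Elim, which transmits estimates through deliberate collisions and eliminates matchings that are provably bad. Their algorithm has two behaviors. With a unique optimal matching, it identifies the matching and stops communicating. With several, it communicates until the end of the game. The authors suggest in a footnote that a small random bias would dispose of the second case.

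This leads to our question: *which ties really force the players to keep colliding, and how often?* The answer depends on the shape of the tie. Two players can check that they hold the same number without colliding. Each moves to the other's arm in the round indexed by her number, and if the numbers agree, they simply swap. A relation $x+y+z=0$ among three players cannot be checked in this way, because collisions are pairwise events and any two of the three numbers are unconstrained. We turn this distinction into an exact characterization.

**Outline.** Section 2 gives the model and the results, and Section 3 relates them to earlier work. Section 4 presents the M-Quiet-Elim algorithm, which Section 5 analyzes. Section 6 contains the lower bounds. The lemmas are proved in the appendices.

## 2 Model and Contributions

There are $M$ players and $K$ arms, with $2\le M\le K$. The reward matrices $(Y^m_{k,t})_{m,k}\in[0,1]^{M\times K}$ are i.i.d. over the rounds $t\in[T]$ and have mean $\mu$. A player $m$ who is alone on arm $k$ receives $Y^m_{k,t}$, and colliding players receive zero. Each player knows $K$ and $T$, may randomize privately, and observes only her reward and whether she collided.

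We identify a matching $\pi:[M]\to[K]$ with its $0/1$ matrix, so its utility is $\langle\pi,\mu\rangle$. Let $\mathcal M$ be the set of matchings and $F^\star$ the set of optimal ones, which we call the *tie pattern*. The gap of a matching is the optimal utility minus its own. The smallest positive gap is $\Delta$, with $\Delta=\infty$ if $F^\star=\mathcal M$.

The regret $R_T$ is $T$ times the optimal utility minus the expected total reward. The *collision count* $C_T$ is the expected number of triples $(t,m,m')$ with $m<m'$ such that $m$ and $m'$ pull the same arm in round $t$.

An algorithm is *log-efficient* if, for some constant $c_0$ and all large $T$, it has $R_T\le c_0\ln(T)/\Delta$ on every instance with $\Delta<\infty$. It is *root-efficient* if it has $R_T\le\sqrt T(\ln T)^{c_0}$ on every instance. Throughout, $K$ is fixed, $T\to\infty$, and $\lg=\log_2$. Unspecified constants may depend on $K$, and collision bounds may also depend on a lower bound on $\Delta$.

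**The index of a tie.** For a nonempty $F\subseteq\mathcal M$, let
$$W(F)=\operatorname{span}\{\pi-\pi':\pi,\pi'\in F\}.$$
The matchings in $F$ are tied exactly when $\mu\perp W(F)$. For a set $S$ of players, let $W_S(F)$ consist of the matrices in $W(F)$ that vanish outside the rows $S$. A partition $\mathcal P$ of the players into groups is *admissible* if
$$W(F)=\sum_{S,S'\in\mathcal P}W_{S\cup S'}(F),$$
that is, if the tie is described by equations that each involve at most two groups. Define
$$\kappa(F)=M-\max\{|\mathcal P|:\mathcal P\text{ is admissible}\}.$$
Every partition into two groups is admissible, so $0\le\kappa(F)\le M-2$.

**Contributions.** The means in $(0,1)^{M\times K}$ with a given tie pattern $F^\star$ form a relatively open subset of $W(F^\star)^\perp$. We say that a lower bound holds *locally* if it holds for the supremum over every nonempty relatively open subset of this set, with independent Bernoulli rewards.

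**Theorem 1.** *M-Quiet-Elim is log-efficient. On every instance, with $\kappa=\kappa(F^\star)$, it satisfies:*

*(a) $C_T=O(1)$ if $|F^\star|=1$, or if $\kappa=0$ and $K>M$;*

*(b) $C_T=O(\sqrt{\ln T})$ if $|F^\star|>1$, $\kappa=0$ and $K=M$;*

*(c) $C_T\le(\kappa+o(1))\ln T/\ln\ln T$ if $\kappa\ge1$.*

*Conversely, every log-efficient algorithm locally has $C_T=\Omega(\sqrt{\ln T})$ in case (b), and $C_T\ge(\kappa-o(1))\ln T/\ln\ln T$ in case (c).*

**Theorem 2.** *With its minimax schedule, M-Quiet-Elim has $R_T=O(\sqrt{T\ln T})$ uniformly over instances, and $C_T\le\kappa(F^\star)\lg\lg T+O(1)$. Every root-efficient algorithm locally has $C_T\ge(\kappa(F^\star)-o(1))\lg\lg T$.*

The lower bounds hold even if the players know their ranks and share randomness. In particular, no efficient algorithm can avoid them by random tie-breaking.

**Examples.** Suppose $K=M$, and let $G$ be the bipartite graph of the edges used by optimal matchings. Then $W(F^\star)$ is the real cycle space of $G$, namely the matrices supported on $G$ with zero row and column sums. One inclusion is clear. For the other, take such a matrix $w$ and let $\bar\pi$ be the average of $F^\star$. For small $\varepsilon$, both $\bar\pi\pm\varepsilon w$ are doubly stochastic, hence mixtures of matchings. Their mean utility is optimal, so both are mixtures of optimal matchings, and $w\in W(F^\star)$.

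Thus $\kappa=0$ exactly when the 4-cycles of $G$ span its cycle space. The matrix $U_2$ in the experiments of Boursier et al. (2020) is of this kind. A tie consisting of one alternating cycle through $r$ players has $\kappa=r-2$, so every value from $0$ to $M-2$ occurs. The following instances fall in cases (c), (b) and (a), respectively:
$$\begin{pmatrix}.6&.6&.1\\.1&.6&.6\\.6&.1&.6\end{pmatrix},\qquad
\begin{pmatrix}.6&.6&.1\\.6&.6&.6\\.6&.1&.6\end{pmatrix},\qquad
\begin{pmatrix}.6&.6&.1&.1\\.6&.6&.6&.1\\.6&.1&.6&.1\end{pmatrix}.$$
So adding an optimal matching can make a tie cheaper, and so can adding an arm that nobody wants.

**Corollary 3.** *If $\Delta=\infty$, the regret of M-Quiet-Elim is $O(1)$ for $K>M$ and $O(\sqrt{\ln T})$ for $K=M$. In the latter case, every log-efficient algorithm locally has regret $\Omega(\sqrt{\ln T})$.*

*Proof.* The space $W(\mathcal M)$ is spanned by 4-cycles if $K=M$ and by single-row matrices if $K>M$, so $\kappa(\mathcal M)=0$. A round without collisions has no regret. A round with a collision has regret between $\min_{m,k}\mu^m_k$ and $M$. Apply Theorem 1. ∎

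A central controller has zero regret on these instances, so the $\sqrt{\ln T}$ is due entirely to decentralization.

## 3 Related Work

**Heterogeneous variant.** For $\Delta=\infty$, Boursier et al. (2020) bound the regret by $O((\ln T)^{1+1/c})$, where $c$ is a parameter of their algorithm. BEACON (Shi et al., 2021) is log-efficient even with ties, and its communication regret is $O(\ln T)$. To our knowledge, this was the best bound in the setting of Corollary 3. Mirfakhar et al. (2025) observe that some communication is necessary for sublinear regret. We know of no earlier result that distinguishes among ties. Our algorithm keeps the elimination framework of Boursier et al., and its use of residues is a form of the differential coding of Shi et al.

**Homogeneous variant.** When the players have the same means and these are distinct, a bounded expected amount of communication suffices (Wang et al., 2020). Bubeck and Budzinski (2020) and Bubeck, Budzinski and Sellke (2021) obtain near-minimax regret with no collisions. Liu and Sellke (2022) show that, without communication, regret $\widetilde O(1/\Delta)$ is impossible for all gaps at once. From this line of work we take the ideas of randomizing a decision boundary and of padding it with a spare arm. Our Lemma 7 rests, like the lower bounds there, on the fact that players disagree near a boundary. Here, however, the players may communicate, and may move the boundaries after each collision.

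**Batches and silence.** The scales $\ln T/\ln\ln T$ and $\ln\ln T$, and the time grids that produce them, come from batched bandits (Perchet et al., 2016; Gao et al., 2019). Batch lower bounds do not bound collisions, because players also learn from collisions that fail to occur. Case (a) shows how large the difference can be. Conveying information by timing and silence is a known technique; see Dhulipala et al. (2010).

**Lower bounds.** Chandra, Furst and Lipton (1983) introduced Ramsey-type arguments for number-on-the-forehead protocols. Lemma 6 is in the same spirit: avoiding collisions is an intersection of events that each depend on only two parties.

## 4 The M-Quiet-Elim Algorithm

The players maintain a common set $F$ of candidate matchings and a common precision level $j$. In each epoch they test whether the candidates still look tied, and they pool their estimates only if the test fails.

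For each nonempty $F$, fix in advance an admissible partition with $M-\kappa(F)$ groups and a *head* in each group. Fix also a basis $\mathcal B(F)$ of $W(F)$ made of integer matrices, each supported on two designated groups. There are finitely many sets $F$, so some integer $B\ge1$ satisfies $\|w\|_1\le B$ for all these basis elements and, for all $F$ and all matrices $x$,
$$\max_{\pi,\pi'\in F}\langle\pi-\pi',x\rangle\le B\max_{w\in\mathcal B(F)}|\langle w,x\rangle|.\tag{1}$$
An empty maximum is zero. Set
$$L=\lceil1+\sqrt{\ln T}\rceil,\qquad H_0=BL,\qquad H_1=\lceil(\ln\ln T)^2\rceil,\qquad s=\lfloor\lg(L/H_1)\rfloor,$$
and assume $T$ is large enough that $s\ge1$. The *tolerance* $H$ and the *step* are $H_0$ and $1$ when $\kappa(F)=0$, and $H_1$ and $s$ otherwise.

**Initialization.** The players run the procedure of Boursier and Perchet (2019). It takes $O(\ln T)$ rounds and, with probability at least $1-1/(KT)$, gives them the value of $M$ and distinct ranks (Boursier et al., 2020, Section 4). It causes $O(1)$ collisions in expectation. Indeed, every collision in its first stage involves an unsettled player, who settles with probability at least $1/K$ per round, and its second stage lasts $2K-2$ rounds.

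The players then set $F=\mathcal M$ and $j=\lceil\lg L\rceil$. Player 1 draws $\theta$ uniformly from $[H_0H_1]$ and sends it to the others.

**Communication phases.** By default, the players follow the *base matching*, the first element of $F$ in a fixed order. They use two primitives. In each, the rounds are indexed by a known range of integers.

- *Send.* To transmit $x$, the sender visits the receiver's arm in round $x$ only. This costs one collision.
- *Compare.* Two players hold integers $x$ and $y$. If $K=M$, the first visits the second's arm in round $x$, and the second visits the first's arm in round $y$. They collide if and only if $x\ne y$. If $K>M$, the first player moves to a free arm in rounds $x-1,x,x+1$, and the second visits the first's base arm in round $y$. They collide if and only if $|x-y|\ge2$.

**Epochs.** An epoch at level $j$ has five steps.

1. *Explore.* For each edge $e$ used by $F$, play a fixed matching in $F$ containing $e$ for $4^j$ rounds. The player on $e$ multiplies her empirical mean from these rounds by $2^j$ and rounds it to the nearest integer $z_e$.
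2. *Report.* Each player who is not a head sends her values $z_e$ to her head.
3. *Test.* For each $w\in\mathcal B(F)$, with groups $S$ and $S'$, the two heads compute
$$X=\sum_{e\text{ in rows }S}w_ez_e,\qquad X'=-\sum_{e\text{ in rows }S'}w_ez_e .$$
They compare $\lfloor(X+\theta)/H\rfloor$ with $\lfloor(X'+\theta)/H\rfloor$.
4. *Alarm.* Each ordered pair $(m,m')$ gets one round, in which $m$ visits the arm of $m'$ if $m$ collided in Step 3. Everyone now knows whether some test produced a collision. If none did, the epoch is *quiet*.
5. *Update.* After a quiet epoch, increase $j$ by the step. After an alarm, every player sends each of her values to every other player. All of them then delete from $F$ each $\pi$ with $\langle\pi,z\rangle<\max_{\pi'\in F}\langle\pi',z\rangle-2ML$, and increase $j$ by one.

**Packed reports.** Let $j'$ and $z'$ be the level and the values of the previous epoch, and put $Q=4L2^{j-j'}+1$. If there is a previous epoch and $Q^K\le4^j$, a report is a single Send that encodes all the player's values modulo $Q$. The head decodes $z_e$ as the integer with the given residue within distance $2L2^{j-j'}$ of $2^{j-j'}z'_e$. She knows $z'_e$, because either the groups are unchanged or the previous epoch ended with an alarm. In all other epochs, the values are sent one at a time.

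A quiet epoch with packed reports therefore has exactly $\kappa(F)$ collisions. Every epoch lasts $O(4^j)$ rounds, and all but $O(1)$ of them play a matching in $F$.

**Minimax schedule.** For Theorem 2, let $J=\lceil\frac12\lg T\rceil$. Start at level $\lceil J/2\rceil$, always use the tolerance $H_0$, and move from level $j$ to level $\lceil(j+J)/2\rceil$ whether or not there was an alarm.

## 5 Analysis of M-Quiet-Elim

For an epoch at level $j$, let $\zeta=\max_e|z_e-2^j\mu_e|$, over the edges used by $F$. Let $g(F)$ be the largest gap in $F$. The *good event* is that initialization succeeds and $\zeta\le L$ in every epoch. We analyze the run stopped at the first failure of this event. Conditionally on the past, which includes $\theta$, Hoeffding's inequality gives
$$\mathbb P(\zeta>\tfrac12+u\mid\text{past})\le2MKe^{-2u^2},\qquad\text{hence}\qquad\mathbb E[(1+\zeta)^4\mid\text{past}]\le C.\tag{2}$$
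There are $O(\ln T)$ epochs, so the good event fails with probability $O(1/T)$. The rounds after a failure therefore add $O(1)$ to both $R_T$ and $C_T$.

The next two lemmas hold for both schedules and are proved in Appendix A.

**Lemma 4.** *Until the run is stopped, reports are decoded correctly and $F\supseteq F^\star$. A quiet epoch at level $j$ satisfies $2^jg(F)\le B(2H+B\zeta)$. After any epoch at level $j$, the new candidate set $F'$ satisfies $2^jg(F')\le CL$.*

**Lemma 5.** *Let $H$ be the tolerance used with $F^\star$. For each $j$, the probability that there is an epoch at level $j$ with $F=F^\star$ and an alarm is at most $C/H$. It is zero if $|F^\star|=1$, or if $K>M$ and $H=H_0$.*

### 5.1 Proof of the Upper Bounds in Theorem 1

**Regret.** Assume $\Delta<\infty$. An epoch at level $j$ costs at most $C(4^jg(F)+1)$. The initialization, the first epoch and all the additive constants contribute $O(\ln T)$, which is $O(\ln(T)/\Delta)$ since $\Delta\le M$. Charge the remaining cost of each later epoch to the level $j$ of its predecessor.

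If the predecessor raised an alarm, Lemma 4 shows that the charge is at most $CL2^j$, and that it is zero unless $2^j\le CL/\Delta$. These charges sum to $O(L^2/\Delta)$.

If the predecessor was quiet, write $g=g(F)$ and $u=2^j/H$. Since $2^{\text{step}}H\le2BL$, the charge is at most $CL^2u^2g$. By Lemma 4, a quiet epoch requires $gu\le B(2+B\zeta)$. By (2), this has conditional probability at most $C\min\{1,(gu)^{-4}\}$. Since $g=0$ or $g\ge\Delta$, the expected charge is at most
$$CL^2u\min\{1,(\Delta u)^{-3}\}.$$
Summing over $j$ and over the two values of $H$ gives $O(L^2/\Delta)$. The algorithm is therefore log-efficient.

**Collisions.** The first level has $2^j\ge L$, and $F=F^\star$ after any epoch with $2^j>CL/\Delta$. So only $O(\ln(2+1/\Delta))$ epochs have $F\ne F^\star$, and each has $O(1)$ collisions. It remains to consider the epochs with $F=F^\star$.

If $\kappa=0$, there are no reports, and collisions occur only in epochs with an alarm. By Lemma 5, there are no such epochs in case (a). In case (b), their expected number is $O(\ln(T)/H_0)=O(\sqrt{\ln T})$.

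If $\kappa\ge1$, the expected number of alarms is $O(\ln(T)/H_1)=o(\ln T/\ln\ln T)$. Since $Q\le5L^2$, only $O(\ln\ln T)$ epochs have unpacked reports. Every other epoch has at most $\kappa$ collisions and raises the level by $s=(\frac12+o(1))\lg\ln T$. No epoch above level $\frac12\lg T$ finishes its exploration, so these epochs contribute at most
$$\kappa\Big(\frac{\lg T}{2s}+1\Big)=(\kappa+o(1))\frac{\ln T}{\ln\ln T}.\qquad∎$$

### 5.2 Proof of the Upper Bounds in Theorem 2

The first epoch costs $O(\sqrt T)$. An epoch whose level $j$ follows $j'$ has $4^j\le2^{j'+J+1}$, so Lemma 4 gives $4^jg(F)\le CL\sqrt T$. Among epochs with the same $F$, the sum of the terms $4^jg(F)$ is at most twice the last term. The set $F$ takes at most $|\mathcal M|$ values, so $R_T=O(L\sqrt T)$.

Each epoch at least halves $J-j$, and the epoch at level $J$ never finishes its exploration. So there are at most $\lg\lg T+O(1)$ epochs. For large $T$, we have $F=F^\star$ after the first one.

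In the $i$th epoch, $j-j'\le J/2^{i-1}$. For $i\ge\lg K+2$ and large $T$, this gives $Q^K\le(5L)^K2^{J/2}\le4^j$, so the reports are packed. The levels are deterministic, so by Lemma 5 the expected number of alarms after the first epoch is $O(\lg\lg T/L)=o(1)$. Hence $C_T\le\kappa\lg\lg T+O(1)$. ∎

## 6 Lower Bounds

Fix a tie pattern $F^\star$ and write $W=W(F^\star)$ and $V=W^\perp$. Inside the given open set of instances, choose a closed ball of $V$, and draw $\mu$ from the uniform distribution $\nu$ on it. It suffices to bound the average of $C_T$ under $\nu$. Constants may now depend on $\nu$ and $c_0$.

Let $\bar R(\delta)$ be the supremum of the algorithm's regret over the instances with $\delta\le\Delta<\infty$. The *collision graph* of a time window joins two players if they collide with each other during that window.

**Lemma 6.** *For every $\varepsilon>0$ there are $\alpha,A>0$ with the following property. If $1\le t_0<t_1\le T$ and*
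$$t_1-t_0\ge A\sqrt{t_0}\,\bar R(\alpha/\sqrt{t_0}),$$
*then with probability at least $1-\varepsilon$, the components of the collision graph of $(t_0,t_1]$ form an admissible partition for $F^\star$.*

**Lemma 7.** *Suppose that $K=M$, $|F^\star|>1$ and the algorithm is log-efficient. Let $h=\lceil\sqrt{\ln T}\rceil$. There is $c>0$ such that, for large $T$, every window $(t_0,16^ht_0]$ with $1\le t_0\le16^{-h}T$ contains a collision with probability at least $c$.*

**Proof of the lower bounds in Theorems 1 and 2.** A graph on $M$ vertices with at most $M-\kappa$ components has at least $\kappa$ edges. Each window as in Lemma 6 therefore contributes at least $(1-\varepsilon)\kappa$ expected collisions. We count disjoint windows.

For a log-efficient algorithm, $\bar R(\delta)\le c_0\ln(T)/\delta$. We may take the endpoints $t_i=r^i$ with $r=\lceil Ac_0\ln(T)/\alpha\rceil+1$. This gives $(1-o(1))\ln T/\ln\ln T$ windows.

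For a root-efficient algorithm, take $t_0=1$ and $t_{i+1}=\lfloor r\sqrt{t_i}\rfloor$ with $r=(A+2)\sqrt T(\ln T)^{c_0}$. These windows satisfy the hypothesis of Lemma 6 as long as they end by time $T$. By induction, $t_i\le r^{2-2^{1-i}}$, which is at most $T$ whenever $2^i\le2\ln r/\ln(r^2/T)$. This gives $(1-o(1))\lg\lg T$ windows.

Letting $\varepsilon\to0$ proves the lower bounds in Theorem 1(c) and Theorem 2. Finally, there are $\lfloor\lg T/(4h)\rfloor$ disjoint windows as in Lemma 7, which proves the lower bound in Theorem 1(b). ∎

## 7 Conclusion

The cost of a tie is governed by how much the players must pool their information before the remaining equations can be checked in pairs. When no pooling is needed, a spare arm decides between a bounded cost and a cost of order $\sqrt{\ln T}$.

Our results concern the dependence on $T$. M-Quiet-Elim stores its candidates explicitly, and we have not controlled how its constants depend on $K$. Whether $\kappa$ can be computed, and the same rates attained, in polynomial time remains open.

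## A Proofs of the Auxiliary Lemmas for the Upper Bounds

### A.1 Proof of Lemma 4

If $\zeta\le L$ in two successive epochs, then $|z_e-2^{j-j'}z'_e|\le L+2^{j-j'}L$, so packed reports are decoded correctly.

For $\pi\in F$, the score $\langle\pi,z\rangle$ is within $ML$ of $2^j\langle\pi,\mu\rangle$. Hence no optimal matching is deleted, and every matching that survives an alarm has gap at most $4ML/2^j$.

In a quiet epoch, the two integers compared in each test differ by at most one, so $|\langle w,z\rangle|=|X-X'|\le2H$. Therefore $2^j|\langle w,\mu\rangle|\le2H+B\zeta$ for all $w\in\mathcal B(F)$. Since $F$ contains an optimal matching, (1) gives $2^jg(F)\le B(2H+B\zeta)$. This is $O(L)$ because $H\le BL$ and $\zeta\le L$. ∎

### A.2 Proof of Lemma 5

Fix $w\in\mathcal B(F^\star)$ and put $x=2^j\sum_{e\text{ in rows }S}w_e\mu_e$, a deterministic number. Since $\langle w,\mu\rangle=0$, both $X$ and $X'$ lie within $B\zeta$ of $x$. A collision in this test therefore requires $B\zeta\ge d(\theta)$, where $d(\theta)$ is the distance from $x+\theta$ to $H\mathbb Z$.

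By (2), given $\theta$, the probability that the epoch occurs and this inequality holds is at most $C(1+d(\theta))^{-2}$. As $\theta$ is uniform modulo $H$, the average of this bound is $O(1/H)$. A union bound over $w$ proves the first claim.

If $|F^\star|=1$, there are no tests. If $H=H_0$, then $|X-X'|\le B\zeta\le H$, so the compared integers differ by at most one. When $K>M$, this causes no collision. ∎

## B Proofs of the Auxiliary Lemmas for the Lower Bounds

### B.1 Spliced and Isolated Runs

Choose $\gamma>0$ such that, on the support of $\nu$, all means lie in $[2\gamma,1-2\gamma]$ and all matchings outside $F^\star$ have gap at least $2\gamma$.

For a matrix $v$ with $\|v\|_1\le\gamma$, the *$v$-spliced run* uses the means $\mu\sim\nu$ up to round $t_0$ and the means $\mu+v$ afterwards. We couple all these runs. They share $\mu$, the players' coins, and the independent uniform variables that are thresholded to produce the Bernoulli rewards.

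By Pinsker's inequality, changing the means by $v$ during $n$ rounds changes the law of the run by at most $C\|v\|_1\sqrt n$ in total variation. We use two consequences.

**(F1)** *If $v\in V$, the law of the actions in the $v$-spliced run is within $C\|v\|_1\sqrt{t_0}$ of their law in the original run.*

Indeed, the spliced run is within this distance of a run that uses $\mu+v$ throughout. Translating $\nu$ by $v$ changes it by at most $C\|v\|_1$.

Next, the optimal matchings for $\mu+v$ are the maximizers of $\langle v,\cdot\rangle$ on $F^\star$. Call a round a *mistake* if the players do not play one of them.

**(F2)** *Suppose $v\notin V$ and the distinct values of $\langle v,\cdot\rangle$ on $F^\star$ differ by at least $\delta$. Then the $v$-spliced run makes at least $n$ mistakes with probability at most*
$$\frac{\bar R(\delta)}{n\delta}+C\|v\|_1\sqrt{t_0}.$$

Here $\delta\le\|v\|_1\le\gamma$, so $\mu+v$ has a finite gap of at least $\delta$. Every mistake costs at least $\delta$. This includes rounds with a collision, since moving the colliding players to distinct available arms gains at least $\gamma$. The claim follows from Markov's inequality for the run that uses $\mu+v$ throughout.

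Finally, given a partition of the players, define the *isolated run* of a group $S$. It follows the common history up to $t_0$, and then continues with the means $\mu+v$ and with all other players removed. It depends on $v$ only through the rows $S$.

Call $v$ *separated* on a window $(t_0,t]$ if the isolated runs of different groups never use the same arm in the same round of the window. By induction on time, $v$ is separated if and only if the spliced run has no collision between groups in the window. In that case the spliced run coincides with the isolated runs there.

### B.2 Proof of Lemma 6

We use the multidimensional Szemerédi theorem.

**Proposition 8** (Furstenberg and Katznelson, 1978). *For every finite $Z\subset\mathbb Z^d$ and every $\rho>0$, there is $N$ such that every subset of $[N]^d$ with at least $\rho N^d$ elements contains $u+qZ$ for some $u\in\mathbb Z^d$ and some integer $q\ge1$.*

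There are finitely many partitions. So it suffices to fix an inadmissible partition $\mathcal P$ and to show that, for small $\alpha$ and then large $A$, its groups avoid colliding with one another with probability at most $\varepsilon$. Suppose this probability exceeds $\varepsilon$. Write $n=t_1-t_0$ and $\eta=\alpha/\sqrt{t_0}$.

*Step 1: a perturbation that no two groups can detect.* The space $W'=\sum_{S,S'}W_{S\cup S'}$ is a proper rational subspace of $W$. Choose an integer matrix $y$ orthogonal to $W'$ but not to $W$.

Among matrices with rows $S\cup S'$, the restrictions of the elements of $V$ form the orthogonal complement of $W_{S\cup S'}$. Hence, for any two distinct groups, some rational $y^{SS'}\in V$ agrees with $y$ on the rows $S\cup S'$. After scaling $y$, all these matrices are integral. Put
$$Z=\{0\}\cup\{\pm y^{SS'}\},\qquad\beta=\frac1{4\|y\|_1},\qquad\rho=\frac\varepsilon4\lceil1/\beta\rceil^{-MK}.$$
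Identify the lattice of integer matrices in $V$ with $\mathbb Z^d$, and take $N$ from Proposition 8. Let
$$\mathcal U=[N]^d,\qquad\mathcal V=\{u\pm qy:u\in\mathcal U,\ q\in[N]\}.$$
These sets do not depend on $T$, $t_0$ or $\alpha$. Choose $\alpha$ so small that every $v\in\mathcal U\cup\mathcal V$ has $\|\eta v\|_1\le\gamma$, and that the total variation terms in (F1) and (F2) for $\eta v$ are at most $\varepsilon/(16|\mathcal V|)$.

*Step 2: finding the pattern.* For $v\in\mathcal U\cup\mathcal V$, let $\phi(v)\in[0,1]^{M\times K}$ record the fraction of the window that each player spends on each arm in the isolated runs for $\eta v$. Split $[0,1]$ into $\lceil1/\beta\rceil$ intervals of length at most $\beta$. The *color* of $v$ is the list of the intervals containing the entries of $\phi(v)$.

By (F1), for each $u\in\mathcal U$ the matrix $\eta u$ is separated with probability at least $\varepsilon/2$. So with probability at least $\varepsilon/4$, this holds for at least an $\varepsilon/4$ fraction of $\mathcal U$. On that event, at least $\rho N^d$ of these points share a color. Proposition 8 then gives a set $u+qZ$ of such points, and necessarily $u\in\mathcal U$ and $q\le N$.

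*Step 3: forcing mistakes.* Consider $v_\pm=u\pm qy\in\mathcal V$. On the rows of any two groups $S$ and $S'$, the matrix $v_\pm$ agrees with $u\pm qy^{SS'}$. Hence $\eta v_+$ and $\eta v_-$ are both separated, and $v_+$ and $v_-$ both have the color of $u$. In particular, $\phi(v_\pm)$ describe the actual spliced runs, and
$$\langle y,\phi(v_+)-\phi(v_-)\rangle\le\beta\|y\|_1=\tfrac14 .$$
The optimal matchings for $\mu+\eta v_+$ maximize $\langle y,\cdot\rangle$ on $F^\star$, while those for $\mu+\eta v_-$ minimize it. The maximum and the minimum differ by at least $1$, as $y$ is integral and not orthogonal to $W$. If both runs made fewer than $\beta n$ mistakes, the left side above would be at least $1-2\beta\|y\|_1=\frac12$, which is impossible.

So with probability at least $\varepsilon/4$, the $\eta v$-spliced run makes at least $\beta n$ mistakes for some $v\in\mathcal V$. Each $v\in\mathcal V$ is integral and lies outside $V$, so (F2) applies with $\delta=\eta$. A union bound shows that this probability is at most
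$$|\mathcal V|\frac{\bar R(\eta)}{\beta n\eta}+\frac\varepsilon{16}\le\frac{|\mathcal V|}{\beta\alpha A}+\frac\varepsilon{16}.$$
For large $A$ this is less than $\varepsilon/4$, a contradiction. ∎

### B.3 Proof of Lemma 7

Choose an edge $(m,k)$ that belongs to some but not all matchings in $F^\star$. Let $v(x,y)$ have the entry $x$ at $(m,k)$, the entry $y$ elsewhere in column $k$, and zeros in the other columns. Since $K=M$, every matching uses arm $k$ once, so $v(x,x)\in V$. If $x>y$, every optimal matching gives arm $k$ to player $m$, and if $x<y$, none does.

We take $x,y\in I=[0,\eta]$, where $\eta=\alpha/\sqrt{t_0}$. The small constant $\alpha$ is chosen last, and no other constant depends on it.

Condition on $\mu$, all the coins, and the rewards up to $t_0$. Split the players into $\{m\}$ and the rest. Let $p_t(x)$ be the conditional law of the sequence of arms that $m$ pulls during $(t_0,t]$ in her isolated run. In their isolated run, the other players either collide among themselves or leave exactly one arm free in each round. Let $q_t(y)$ be the conditional law of this sequence of free arms, with a special symbol if they collide.

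The two sequences are conditionally independent, and the $v(x,y)$-spliced run has no collision in $(t_0,t]$ if and only if they are equal. The conditional probability of a collision under $v(x,x)$ is therefore
$$f_t(x)=1-\langle p_t(x),q_t(x)\rangle .$$
The entries of $p_t$ and $q_t$ are polynomials. The function $f_t$ is nondecreasing in $t$ and, by Pinsker's inequality, $C_1\sqrt t$-Lipschitz in $x$.

For $h<i\le2h$, define
$$\tau_i=4^it_0,\qquad\delta_i=\sqrt{\frac{40c_0\ln T}{\tau_i}},\qquad r_i=\frac1{20C_1\sqrt{\tau_i}}.$$
For large $T$, we have $r_i\le\delta_i\le\eta/2$. Consider the random sets
$$D_i=\{x\in I:f_{\tau_i}(x)\ge\tfrac1{10}\},\qquad D=\{x\in I:f_{\tau_{2h}}(x)>\tfrac1{20}\}.$$
The set $D$ is a finite union of intervals. By the Lipschitz bound, each point of $D_i$ lies in a component of $D$ of length at least $r_i$.

*Step 1: small regret forces $D_i$ to meet many short intervals.* Fix $x\in[0,\eta/2]$, and suppose that $[x,x+\delta_i]$ misses $D_i$. At each point $x'$ of this interval, $\langle p_{\tau_i}(x'),q_{\tau_i}(x')\rangle>0.9$. Each of the two laws then has an atom of mass greater than $0.9$. The two atoms are the same sequence $\sigma$, since otherwise the inner product would be below $0.2$. By continuity, $\sigma$ is constant on the interval.

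Under both $v(x+\delta_i,x)$ and $v(x,x+\delta_i)$, player $m$ therefore plays $\sigma$ with conditional probability greater than $0.8$. The first perturbation requires her to pull $k$, and the second requires her not to. So under one of them, playing $\sigma$ causes at least $(\tau_i-t_0)/2\ge\tau_i/4$ mistakes.

By (F2), each of the two runs makes that many mistakes with unconditional probability at most
$$\frac{4c_0\ln T}{\tau_i\delta_i^2}+C\alpha\le0.2 .$$
Hence $[x,x+\delta_i]$ misses $D_i$ with probability at most $0.4/0.8=1/2$.

*Step 2: the scales add up.* Let $E_i$ be the set of $x\in[0,\eta/2]$ such that $[x,x+\delta_i]$ meets $D_i$. Writing $|\cdot|$ for length, Step 1 gives $\mathbb E|E_i|\ge\eta/4$.

The set $E_i$ is covered by the components $\Gamma$ of $D$ with $|\Gamma|\ge r_i$, each extended to the left by $\delta_i$. The ratio $\delta_i/r_i$ is $O(h)$, and the $r_i$ decrease geometrically. Therefore
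$$\sum_{i=h+1}^{2h}|E_i|\le\sum_\Gamma\Big(h|\Gamma|+\sum_{i:\,r_i\le|\Gamma|}\delta_i\Big)\le C_2h|D| .$$
Taking expectations gives $\mathbb E|D|\ge\eta/(4C_2)$.

Since $f_{\tau_{2h}}>1/20$ on $D$, the $v(x,x)$-spliced run with $x$ uniform in $I$ has a collision in $(t_0,16^ht_0]$ with probability at least $1/(80C_2)$. By (F1), the same probability for the original run is at least $1/(80C_2)-C\alpha$. This is at least $1/(160C_2)$ for small $\alpha$. ∎
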